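\documentclass[3p,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\fto}{\Rightarrow}
\newcommand{\fK}{$\mathit{fK}^{\Phi}_{+}$}

\begin{document}
\begin{frontmatter}

\title{Minimizing fuzzy Kripke models while preserving positive assertions over the product and {\L}ukasiewicz structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyen recently used fuzzy bisimulations to minimize finite fuzzy Kripke models, and asked what happens when only positive or positive existential formulas must be preserved. We study this question over the product and {\L}ukasiewicz structures. We cover all positive fragments of fuzzy propositional dynamic logic obtained by allowing or forbidding disjunction, boxes, multiplication by constants, and each regular program constructor. Converse, nominals and the universal program are not considered. Call a case \emph{tame} if boxes come with both disjunction and multiplication by constants, and global assertions come with disjunction. In the tame cases, a minimal reduction can be built in polynomial time from the greatest fuzzy simulation or directed simulation. In every other case, minimizing an $n$-state model is EXPTIME-hard, even within a factor of $n^{1-\varepsilon}$. Our main result is that, over the product structure, minimization is \emph{uncomputable} in every non-tame case without disjunction. For example, it is undecidable whether two finite models over this structure satisfy the same disjunction-free positive existential global assertions.
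\end{abstract}

\end{frontmatter}

%=====================================================================
\section{Introduction}

To minimize a model is to find a smallest model that gives the same answers to a chosen class of queries. A smaller class of queries may admit a smaller model, so it is natural to keep only the queries that an application needs. For Kripke models, the usual restricted classes are the positive formulas and the positive existential formulas. In the crisp setting, passing to these classes replaces bisimulation by directed simulation or simulation.

In this work, we show that for fuzzy Kripke models this restriction can turn minimization into an algorithmically unsolvable problem. We also identify the combinations of connectives for which simulations do yield minimal models, and prove that all other combinations are intractable.

\subsection{Related work}

Minimization under the G\"odel semantics was studied in~\cite{NN19,Ng27}. The two works closest to ours are the following.
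\begin{itemize}
\item Nguyen~\cite{NgMin} minimizes finite fuzzy Kripke models over a class of residuated chains that includes the product and {\L}ukasiewicz structures. Given the greatest fuzzy auto-bisimulation, his constructions take polynomial time. They preserve local assertions or, when disjunction is available, global assertions. All his logics contain the antitone constructor $\varphi\to a$, where $a$ is a constant.
\item In~\cite{NgDir}, he introduces fuzzy directed simulations and proves that they characterize positive formulas, provided that the constructor $a\otimes\varphi$ is allowed. He leaves open whether this proviso is needed. Fuzzy simulations were characterized in~\cite{NN22}, and algorithms for these relations appear in~\cite{NMS23,NgDir}.
\end{itemize}

For crisp models, Bustan and Grumberg~\cite{BG03} minimize modulo simulation equivalence by merging equivalent states and deleting dominated transitions; see~\cite{CW26} for weak variants. Kurtonina and de Rijke introduced directed simulations~\cite{KR97} and treated disjunction-free languages by comparing a \emph{set} of states with a single state~\cite{KR99}. Such comparisons make separability by $\mathcal{EL}$ concepts EXPTIME-complete~\cite{FJLPW19}.

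Two kinds of earlier undecidability results should be distinguished from ours. The first concerns reasoning over all models of a fuzzy knowledge base, as in~\cite{CS11}. The second is Krob's theorem on the equivalence of tropical automata~\cite{Krob94}. In modal terms, it concerns path formulas $\dia{\sigma_1}\cdots\dia{\sigma_n}p$. All our logics also have conjunction and $a\to\varphi$, and the logic with just these additions has a decidable equivalence of states.

\subsection{Motivation}

Minimization with respect to positive and positive existential formulas is posed as a problem in the concluding section of~\cite{NgMin}, where simulations and directed simulations are named as the related notions. With $\varphi\to a$ available, adding disjunction or boxes does not change which states are indistinguishable. Without it, they matter. A box or a global assertion takes a minimum over several states, and without disjunction these states cannot be examined one at a time. A formula then follows several weighted paths at once, and the ratios between their degrees can serve as counters.

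\subsection{Our contributions}

We work over the product and {\L}ukasiewicz structures. Our logics always have constants, propositions, $\varphi\land\psi$, $a\to\varphi$ and diamonds. A set $\Phi\subseteq\{\cup,\circ,*,\lor,\Box,\otimes\}$ lists the optional constructors, with $\otimes$ standing for $a\otimes\varphi$. Table~\ref{tab} gives the complexity of constructing a minimal reduction. The program constructors do not affect it.

\begin{table}[h]
\centering
\caption{Minimization with respect to positive assertions. ``Polynomial'' assumes that the greatest fuzzy (directed) simulation is given. ``Uncomputable'' refers to the product structure; these cases are EXPTIME-hard over the {\L}ukasiewicz structure.\label{tab}}
\begin{tabular}{lll}
\hline
Constructors & Local assertions & Global assertions\\
\hline
$\Box\notin\Phi$, $\lor\in\Phi$ & polynomial & polynomial\\
$\Box\notin\Phi$, $\lor\notin\Phi$ & polynomial & uncomputable\\
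$\Box\in\Phi$, $\lor\notin\Phi$ & uncomputable & uncomputable\\
$\Box\in\Phi$, $\lor\in\Phi$, $\otimes\notin\Phi$ & EXPTIME-hard & EXPTIME-hard\\
$\Box\in\Phi$, $\lor\in\Phi$, $\otimes\in\Phi$ & polynomial & polynomial\\
\hline
\end{tabular}
\end{table}

The main result is uncomputability (Theorem~\ref{thm:undec}), which holds already for a fixed signature and a fixed number of states. Both it and EXPTIME-hardness (Theorem~\ref{thm:exp}) extend to approximation within a factor of $n^{1-\varepsilon}$ and to checking whether a proposed reduction is correct. The polynomial entries (Theorem~\ref{thm:tame}) come from adapting the methods of~\cite{BG03,NgMin}. We also answer the question of~\cite{NgDir} mentioned above: the constructor $a\otimes\varphi$ cannot be dropped (Example~\ref{ex:HM}).

\subsection{The structure of this work}

Section~\ref{sec:prel} fixes the logics and recalls simulations. Section~\ref{sec:tame} treats the tame cases. Section~\ref{sec:games} encodes weighted games in fuzzy Kripke models, and Section~\ref{sec:hard} derives the lower bounds. Section~\ref{sec:conc} discusses what remains open.

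%=====================================================================
\section{Preliminaries}\label{sec:prel}

Our definitions follow~\cite{NgMin,NgDir}.

\subsection{The product and {\L}ukasiewicz structures}

In the usual presentation, these are the residuated lattices on $[0,1]$ whose multiplications are $ab$ and $\max(a+b-1,0)$. The map $a\mapsto 2^{a-1}$ carries the second one isomorphically onto $[1/2,1]$. We can therefore treat both at once by putting
\[
L=[o,1],\qquad a\otimes b=\max(ab,o),\qquad (a\fto b)=\min(1,b/a),
\]
where $(0\fto b)=1$. Here $o=0$ for the product structure and $o=1/2$ for the {\L}ukasiewicz structure. We use this presentation unless we say otherwise. Thus $o$ is the least truth value, juxtaposition is ordinary multiplication, and $\land,\lor$ are minimum and maximum. Note that
\begin{equation}\label{eq:strict}
o<a\le a\otimes b\quad\text{implies}\quad b=1.
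\end{equation}
In computational problems, input degrees are rational in the usual presentation and are written in binary.

\subsection{Positive fuzzy modal logics}

A signature consists of finite non-empty sets of actions, propositions and state names. Let $\Phi\subseteq\{\cup,\circ,*,\lor,\Box,\otimes\}$. The \emph{programs} of the logic \fK{} are the regular expressions built from actions by those of $\cup,\circ,*$ that belong to $\Phi$. Each program denotes a non-empty set of words. The \emph{formulas} are built from constants $a\in L$ and propositions $p$ by
\begin{itemize}
\item $\varphi\land\psi$, $a\to\varphi$ and $\dia\alpha\varphi$, where $\alpha$ is a program;
\item $\varphi\lor\psi$ if $\lor\in\Phi$, $[\alpha]\varphi$ if $\Box\in\Phi$, and $a\otimes\varphi$ if $\otimes\in\Phi$.
\end{itemize}
For $\otimes\notin\Phi$, this is the corresponding logic of~\cite{NgMin} with the constructor $\varphi\to a$ removed. For the full set $\Phi$, it is the positive fragment of~\cite{NgDir}. Formulas without boxes are \emph{positive existential}. From now on, ``formula'' means a formula of \fK.

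A \emph{fuzzy Kripke model} $\M$ has a non-empty set $\Delta^\M$ of states, a state $s^\M$ for each name $s$, and degrees $p(x),\sigma(x,y)\in L$ for all propositions $p$, actions $\sigma$ and states $x,y$. When we describe a model, unspecified degrees are $o$. If $\sigma(x,y)>o$, then $\dia{x,\sigma,y}$ is a \emph{transition} and $y$ is a \emph{$\sigma$-successor} of $x$.

The degree of a path is the $\otimes$-product of the degrees of its steps, and $\alpha(x,y)$ is the supremum of the degrees of the paths from $x$ to $y$ labeled by words of $\alpha$. Connectives are evaluated pointwise, with $\to$ read as $\fto$, and
\[
(\dia\alpha\varphi)(x)=\sup_y\,\alpha(x,y)\otimes\varphi(y),\qquad
([\alpha]\varphi)(x)=\inf_y\,(\alpha(x,y)\fto\varphi(y)).
\]
We add a superscript when the model is not clear from the context. With $\sigma_1\ldots\sigma_n$ ranging over the words of $\alpha$, we have, pointwise,
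\begin{equation}\label{eq:words}
\dia\alpha\varphi=\sup\,\dia{\sigma_1}\cdots\dia{\sigma_n}\varphi,\qquad
[\alpha]\varphi=\inf\,[\sigma_1]\cdots[\sigma_n]\varphi.
\end{equation}
So an induction that compares the values of all formulas at two states needs to consider only modalities over actions.

Models $\M$ and $\M'$ are \emph{locally equivalent} if $\varphi^\M(s^\M)=\varphi^{\M'}(s^{\M'})$ for all formulas $\varphi$ and names $s$. A \emph{global assertion} of $\M$ is a formula with value $1$ at every state. Two models are \emph{globally equivalent} if they have the same global assertions.

\begin{definition}\em
A \emph{case} consists of a set $\Phi$ and a choice of local or global equivalence. A \emph{minimal reduction} of a finite model is an equivalent model with the least possible number of states. A case is \emph{tame} if
\begin{itemize}
\item $\Box\in\Phi$ implies $\{\lor,\otimes\}\subseteq\Phi$, and
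\item the choice of global equivalence implies $\lor\in\Phi$.
\end{itemize}
\end{definition}

\subsection{Fuzzy simulations and directed simulations}

A \emph{fuzzy simulation} between $\M$ and $\M'$ is a map $Z:\Delta^\M\times\Delta^{\M'}\to L$ satisfying \eqref{eq:s1} and \eqref{eq:s2} for all values of the free variables. It is a \emph{fuzzy directed simulation} if it also satisfies \eqref{eq:s3}. Here primed variables range over the states of $\M'$.
\begin{align}
&Z(x,x')\le (p(x)\fto p(x'))\label{eq:s1}\\
&\exists y'\ \ Z(x,x')\otimes\sigma(x,y)\le\sigma(x',y')\otimes Z(y,y')\label{eq:s2}\\
&\exists y\ \ Z(x,x')\otimes\sigma(x',y')\le\sigma(x,y)\otimes Z(y,y')\label{eq:s3}
\end{align}
A \emph{$\Phi$-simulation} is a fuzzy simulation if $\Box\notin\Phi$, and a fuzzy directed simulation otherwise.

For states $x,x'$ of the same or different models, put
\[
Q(x,x')=\inf_\varphi\,(\varphi(x)\fto\varphi(x')).
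\]
Then $Q(x,x)=1$ and $Q(x,x')\otimes Q(x',x'')\le Q(x,x'')$. We write $x\sqsubseteq x'$ if $Q(x,x')=1$. We write $x\equiv x'$ if $x\sqsubseteq x'\sqsubseteq x$, that is, if $x$ and $x'$ agree on all formulas.

\begin{theorem}[{cf.~\cite{NN22} and \cite[Theorems 3.4 and 3.7]{NgDir}}]\label{thm:HM}
Suppose $\Box\notin\Phi$ or $\{\Box,\lor,\otimes\}\subseteq\Phi$. Then $Q$ is the greatest $\Phi$-simulation between any two finite models.
\end{theorem}

\begin{proof}
The second alternative is the cited result of~\cite{NgDir}. We include the standard argument for $\Box\notin\Phi$. By induction on $\varphi$, using \eqref{eq:s2} for diamonds, every fuzzy simulation $Z$ satisfies $Z(x,x')\otimes\varphi(x)\le\varphi(x')$. Hence $Z\le Q$.

Clearly $Q$ satisfies \eqref{eq:s1}. For \eqref{eq:s2}, fix $y$ and $\delta>0$. For each $y'$, choose $\varphi_{y'}$ with $(\varphi_{y'}(y)\fto\varphi_{y'}(y'))\le Q(y,y')+\delta$. The formula $\psi=\bigwedge_{y'}(\varphi_{y'}(y)\to\varphi_{y'})$ has value $1$ at $y$. Therefore
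\[
Q(x,x')\otimes\sigma(x,y)\le(\dia\sigma\psi)(x')\le\max_{y'}\,(\sigma(x',y')\otimes Q(y,y'))+\delta .
\]
Now let $\delta$ tend to $0$.\qed
\end{proof}

The theorem fails for boxes without $a\otimes\varphi$, which settles the question raised in~\cite[Section~3]{NgDir}.

\begin{example}\label{ex:HM}\em
Take either structure in its usual presentation, and let $\Phi=\{\cup,\circ,*,\lor,\Box\}$. Consider four states $x,x',u,u'$ with
\[
p(u)=1,\qquad p(u')=\sigma(x,u)=\sigma(x',u)=\sigma(x',u')=1/2.
\]
By induction, every formula satisfies $\min(\varphi(u),1/2)\le\varphi(u')\le\varphi(u)$. Hence the transition to $u'$ affects neither $\dia\sigma\varphi$ nor $[\sigma]\varphi$ at $x'$, and a second induction gives $x\equiv x'$. However, every fuzzy directed simulation has $Z(u,u')\le1/2$ by \eqref{eq:s1}, and so $Z(x,x')\le1/2$ by \eqref{eq:s3}.\qed
\end{example}

The next bound shows how much is assumed by supplying the greatest $\Phi$-simulation as input. The argument is the usual guessing of a positional strategy, as for mean payoff games~\cite{ZP96}.

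\begin{proposition}\label{prop:NP}
The greatest $\Phi$-simulation between two finite models can be computed in polynomial time with an NP oracle.
\end{proposition}

\begin{proof}
The inequality $a\otimes d\le d'\otimes a'$ is trivial for $d=o$. For $d>o$, it says that $a\le o/d$ or $a\le(d'/d)a'$. So each non-trivial instance of \eqref{eq:s2} or \eqref{eq:s3} is a disjunction of constraints of the forms $Z(x,x')\le c$ and $Z(x,x')\le cZ(y,y')$. Guess one disjunct for each required instance, and add \eqref{eq:s1} and $Z\le1$. The Bellman--Ford method finds the greatest non-negative solution. Each entry is $0$ or a product of coefficients along a simple path. In the {\L}ukasiewicz case we compute with exponents.

A solution with all entries at least $o$ is a $\Phi$-simulation, and the greatest $\Phi$-simulation arises from some guess. Thus its entries have polynomial size, and testing a lower bound on an entry is in NP. Binary search determines the entries.\qed
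\end{proof}

%=====================================================================
\section{Minimizing fuzzy Kripke models in the tame cases}\label{sec:tame}

In this section the case is tame and $\M$ is finite. Let $\mathcal R=\{Q\}$ if $\Box\notin\Phi$, and $\mathcal R=\{Q,Q^-\}$ otherwise, where $Q^-(x,y)=Q(y,x)$. For a state $x$, an action $\sigma$ and $R\in\mathcal R$, define a preorder on the $\sigma$-successors of $x$ by
\[
y\preceq_R y'\quad\text{iff}\quad\sigma(x,y)\le\sigma(x,y')\otimes R(y,y').
\]
A transition $\dia{x,\sigma,y}$ is \emph{essential} if $y$ is maximal for some $R\in\mathcal R$, that is, if $y\preceq_R y'$ implies $y'\preceq_R y$. Algorithm~\ref{alg} keeps the states that are reachable by essential transitions.

\begin{algorithm}[h]
\caption{Minimization in a tame case\label{alg}}
\KwIn{a finite model $\M$ and the greatest $\Phi$-simulation $Q$ between $\M$ and itself.}
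choose a representative of each $\equiv$-class, and write $\bar x$ for the representative of $x$\;
in the local case, take as \emph{roots} the representatives of the named states\;
in the global case, take as roots the representatives of the $\sqsubseteq$-minimal states\;
let $\Delta^{\M'}$ be the least set that contains the roots and contains $\bar y$ whenever it contains $x$ and some $\dia{x,\sigma,y}$ is essential\;
for $x\in\Delta^{\M'}$, put $p^{\M'}(x)=p^\M(x)$\;
let $\sigma^{\M'}(x,u)$ be the greatest degree of an essential $\dia{x,\sigma,y}$ with $\bar y=u$, or $o$ if there is none\;
let $s^{\M'}$ be the representative of $s^\M$ in the local case, and any root in the global case\;
\Return{$\M'$}\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
The model $\M'$ is equivalent to $\M$.
\end{lemma}

\begin{proof}
We have $Q(y,y')\otimes\varphi(y)\le\varphi(y')$ for every formula $\varphi$. It follows that
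\begin{align*}
y\preceq_Q y'&\quad\text{implies}\quad\sigma(x,y)\otimes\varphi(y)\le\sigma(x,y')\otimes\varphi(y'),\\
y\preceq_{Q^-}y'&\quad\text{implies}\quad(\sigma(x,y)\fto\varphi(y))\ge(\sigma(x,y')\fto\varphi(y')).
\end{align*}
So the modalities of the logic over $\sigma$ can be evaluated in $\M$ using only essential transitions. Since $y\equiv\bar y$, induction gives $\varphi^{\M'}(x)=\varphi^\M(x)$ for all $x\in\Delta^{\M'}$. This proves the local case. For the global case, note also that every formula attains its minimum over $\M$ at a root.\qed
\end{proof}

\begin{lemma}\label{lem:partner}
Let $\M''$ be a finite model equivalent to $\M$. For every $x\in\Delta^{\M'}$ there is a state $x''$ of $\M''$ with $x\equiv x''$.
\end{lemma}

\begin{proof}
For the roots in the local case, this is the definition of equivalence. In the global case, every state $x$ of one of the models $\M,\M''$ has a state $u\sqsubseteq x$ in the other. Otherwise, for each state $u$ of the other model, take $\varphi_u$ with $\varphi_u(u)>\varphi_u(x)$. Then $\bigvee_u(\varphi_u(u)\to\varphi_u)$ is a global assertion of that model and has value less than $1$ at $x$, a contradiction. For a root $x$ we thus get $x_1\sqsubseteq x''\sqsubseteq x$ with $x''$ in $\M''$ and $x_1$ in $\M$. Minimality gives $x\sqsubseteq x_1$, and so $x\equiv x''$.

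Now let $x\equiv x''$, and let $\dia{x,\sigma,y}$ be essential with respect to $R$. Apply Theorem~\ref{thm:HM} in both directions, using \eqref{eq:s2} if $R=Q$ and \eqref{eq:s3} if $R=Q^-$. We obtain $y''$ in $\M''$ and $y_1$ in $\M$ with
\[
\sigma(x,y)\le\sigma(x'',y'')\otimes R(y,y'')\le\sigma(x,y_1)\otimes R(y,y'')\otimes R(y'',y_1).
\]
Hence $y\preceq_R y_1$, and maximality gives $\sigma(x,y_1)\le\sigma(x,y)\otimes R(y_1,y)$. Therefore
\[
\sigma(x,y)\le\sigma(x,y)\otimes R(y,y'')\otimes R(y'',y).
\]
By \eqref{eq:strict}, $y''\equiv y\equiv\bar y$. The lemma follows by induction on the construction of $\Delta^{\M'}$.\qed
\end{proof}

\begin{theorem}\label{thm:tame}
In every tame case, over the product or {\L}ukasiewicz structure, Algorithm~\ref{alg} returns a minimal reduction of $\M$. Given $Q$, it runs in polynomial time. For a fixed signature it uses $O((m+n)n)$ arithmetic operations, where $\M$ has $n$ states and $m$ transitions.
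\end{theorem}

\begin{proof}
The states of $\M'$ are pairwise inequivalent, so minimality follows from Lemmas~\ref{lem:correct} and~\ref{lem:partner}. The classes and the roots are found in $O(n^2)$ steps. Testing whether one transition is essential takes $O(n)$ steps, and the rest is a graph search.\qed
\end{proof}

%=====================================================================
\section{Encoding games in fuzzy Kripke models}\label{sec:games}

We construct a model in which some formula separates certain states if and only if a given player wins a game.

\subsection{Weighted games}

An \emph{arena} is a finite directed graph without loops or parallel edges whose vertex set $V$ is divided between two players, Eve and Adam. It has a start vertex $v_0$ and a target vertex $v_f\ne v_0$, both belonging to Eve. The target has no successors, and every vertex of Adam has a successor. A \emph{history} is a finite path from $v_0$. We write $\pi u$ for the history $\pi$ extended by a vertex $u$.

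A \emph{weighted game} $G$ consists of an arena, an integer $k\ge1$, positive weights $w_0(e),\ldots,w_k(e)\in L$ for each edge $e$, and positive constants $b,\theta\in L$. Let $w_i(\pi)$ be the ordinary product of the $i$-th weights along $\pi$. It may be smaller than $o$. A history $\pi$ is \emph{accepted} if it ends in $v_f$ and
\begin{equation}\label{eq:accept}
b\,w_0(\pi)<\min(\theta,w_1(\pi),\ldots,w_k(\pi)).
\end{equation}
The owner of the current vertex chooses the next one. Eve wins if she can force an accepted history, and otherwise Adam wins.

It is convenient to describe both players' moves in the same way. A vertex of Eve has one \emph{menu}, the set of all its successors. The menus of a vertex of Adam are the singletons of its successors. Let $W$ be the least set of histories that contains the accepted ones and contains $\pi$ whenever every menu of the last vertex of $\pi$ has an element $u$ with $\pi u\in W$. Eve wins iff the trivial history $v_0$ is in $W$. For each $\pi\notin W$, fix a menu $F(\pi)$ of its last vertex such that $\pi u\notin W$ for all $u\in F(\pi)$.

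\begin{definition}\label{def:suitable}\em
Let $J(\pi)=\{i\ge1\mid w_i(\pi)\le w_0(\pi)\}$. The game is \emph{suitable} for $\Phi$ if:
\begin{itemize}
\item $J(\pi)\neq\emptyset$ for every history $\pi$, and $b\,w_0(\pi)\ge o$ for every accepted history $\pi$;
\item if $\lor\in\Phi$ then $k=1$ and $\otimes\notin\Phi$, and if $\lor\notin\Phi$ then $\theta=1$;
\item at least one of the following alternatives holds:
\begin{itemize}
\item[(A)] the structure is the product structure and $\lor\notin\Phi$;
\item[(B)] $J(\pi u)\subseteq J(\pi)$ for all histories $\pi u$.
\end{itemize}
\end{itemize}
\end{definition}

For the rest of the section, fix a suitable game and one alternative that holds. Put $I(\pi)=\{1,\ldots,k\}$ under (A) and $I(\pi)=J(\pi)$ under (B). Let $S_\pi$ be the set of vectors $t=(t_0,\ldots,t_k)\in[0,1]^{k+1}$ such that
\begin{equation}\label{eq:S}
w_0(\pi)\,t_0\ \ge\ \min\Big(\theta,\ \min_{i\in I(\pi)}w_i(\pi)\,t_i\Big).
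\end{equation}
Operations on vectors are applied componentwise.

\begin{lemma}\label{lem:S}
For every history $\pi$ with last vertex $v$, the following hold.
\begin{enumerate}[(a)]
\item $S_\pi$ contains every $t$ with $t_0\ge\max_i t_i$. Membership is preserved by increasing $t_0$ or decreasing other coordinates.
\item Under (B), $t\in S_\pi$ implies $a\lor t\in S_\pi$ for all $a\in L$.
\item $S_\pi\cap L^{k+1}$ is closed under the propositional connectives of \fK.
\item If $t\in S_{\pi u}\cap L^{k+1}$, then $(w_i(v,u)\otimes t_i)_{0\le i\le k}\in S_\pi$.
\item If $v=v_f$ and $\pi$ is not accepted, then $(b,1,\ldots,1)\in S_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (a) holds because $\emptyset\ne J(\pi)\subseteq I(\pi)$. Assertion (b) holds because $w_0(\pi)a\ge w_i(\pi)a$ for every $i\in J(\pi)$. In particular, joining with $o$ preserves $S_\pi$ under both alternatives, since $o=0$ under (A).

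Consider (c). For $\land$, apply (a) to the operand with the smaller coordinate $0$. For $\lor$ we have $k=1$, and we apply (a) to the operand with the larger coordinate $1$. For $a\fto t$, use (a) if $(a\fto t_0)=1$. Otherwise $(a\fto t_0)=t_0/a$. Divide \eqref{eq:S} by $a$, and use $\theta/a\ge\theta$ and $t_i/a\ge(a\fto t_i)$. Finally, if $\otimes\in\Phi$ then $\theta=1$, so $\theta$ can be deleted from \eqref{eq:S}. The inequality is then homogeneous. Hence it holds for $at$, and so for $a\otimes t=o\lor at$.

For (d), the vector $(w_i(v,u)t_i)_i$ lies in $S_\pi$ because $I(\pi u)\subseteq I(\pi)$. It remains to join it with $o$. For (e), note that $\min_{i\ge1}w_i(\pi)$ is attained in $J(\pi)$, and negate \eqref{eq:accept}.\qed
\end{proof}

\subsection{The model of a game}

The model $\N$ has an action $\sigma$ and a proposition $p_v$ for each $v\in V$. Its states are $\bot$ and, for each $v\in V$, the \emph{block}
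\[
B_v=\{\top_v,\ y_{v,1},\ldots,y_{v,k}\}\cup\{z_{v,F}\mid F\text{ is a menu of }v\}.
\]
The proposition $p_v$ has value $1$ on $B_v$ and $o$ elsewhere, except that $p_{v_f}(z_{v_f,\emptyset})=b$. The relation $\sigma$ is given by
\begin{align*}
\sigma(x,\bot)&=1&&\text{for every state }x,\\
\sigma(\top_v,\top_u)&=1&&\text{for all }v,u\in V,\\
\sigma(y_{v,i},y_{u,i})&=w_i(v,u)&&\text{for every edge }(v,u)\text{ and }1\le i\le k,\\
\sigma(z_{v,F},z_{u,F'})&=w_0(v,u)&&\text{for }u\in F\text{ and every menu }F'\text{ of }u,\\
\sigma(z_{v,F},\top_u)&=1&&\text{for }u\in V\setminus F.
\end{align*}
We write $y_i$ for $y_{v_0,i}$, and $z$ for the unique state $z_{v_0,F}$.

The intended reading is that a formula tries to be larger at all $y_{v,i}$ than at $z_{v,F}$. A formula $\dia\sigma(p_u\land\varphi)$ makes the move to $u$. If $u$ is not on the menu, the transition to $\top_u$ defeats the attempt. This is a form of Defender's forcing~\cite{JS08}. The state $\bot$ makes boxes useless.

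\begin{lemma}\label{lem:Eve}
If Eve wins, then some formula $\varphi$ built from propositions by $\land$, $a\to\cdot$ and $\dia\sigma$ satisfies
\[
\varphi(z)<\min(\theta,\varphi(y_1),\ldots,\varphi(y_k)).
\]
\end{lemma}

\begin{proof}
We show by induction on the construction of $W$ that, for every $\pi\in W$ with last vertex $v$, there are such a formula $\varphi$ and a positive $\beta\in L$ with
\begin{equation}\label{eq:good}
w_0(\pi)\,\varphi(z_{v,F})\ \le\ \beta\ <\ \min(\theta,\,w_i(\pi)\,\varphi(y_{v,i}))
\end{equation}
for all menus $F$ of $v$ and all $i\ge1$. The trivial history then gives the lemma. For an accepted history, take $\varphi=p_{v_f}$ and $\beta=b\,w_0(\pi)$.

Otherwise there is a set $U$ of successors of $v$ that meets every menu of $v$, such that each $\pi u$ with $u\in U$ already has a pair $\varphi_u,\beta_u$. Put $\psi_u=\dia\sigma(p_u\land\varphi_u)$. Then
\[
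w_i(\pi)\,\psi_u(y_{v,i})\ge w_i(\pi u)\,\varphi_u(y_{u,i})>\beta_u .
\]
If $u\in F$, the only successors of $z_{v,F}$ in $B_u$ are states $z_{u,F'}$. Hence
\[
w_0(\pi)\,\psi_u(z_{v,F})\le\max(o,\beta_u)=\beta_u .
\]
Let $\beta=\max_{u\in U}\beta_u$. Then $\theta>\beta$, and $w_i(\pi)>\beta$ for all $i\ge1$. Also $\beta_u/\beta\in L$. Put
\[
\varphi=\bigwedge_{u\in U}\big((\beta_u/\beta)\to\psi_u\big).
\]
The conjunct for $u$ has value $\min(1,\psi_u\beta/\beta_u)$. Each conjunct therefore satisfies the right inequality of \eqref{eq:good}. A conjunct with $u\in F$ gives the left inequality.\qed
\end{proof}

The converse must cover all formulas, including those with complex programs. For $f:\Delta^\N\to L$ and an arbitrary set $\Lambda$ of non-negative integers, put
\[
\Diamond_\Lambda f=\sup_{n\in\Lambda}\dia\sigma^n f,\qquad \Box_\Lambda f=\inf_{n\in\Lambda}[\sigma]^n f .
\]
Let $\D$ be the least family that contains the constants and the $p_v$ and is closed under the propositional connectives of \fK{} and all $\Diamond_\Lambda$ and $\Box_\Lambda$. Put $\mu(f)=\min_u f(\top_u)$. For $\pi\notin W$ with last vertex $v$, put
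\[
f[\pi]=\big(f(z_{v,F(\pi)}),f(y_{v,1}),\ldots,f(y_{v,k})\big).
\]

\begin{lemma}\label{lem:inv}
Every $f\in\D$ has the following properties.
\begin{enumerate}[(a)]
\item $f(\bot)=\min f$, and $f(x)\le f(\top_v)$ for $x\in B_v$.
\item If $\lor\notin\Phi$, then the states $x$ with $f(x)>\mu(f)$ all lie in one block.
\item Under (A), $\mu(f)=0$ or $\mu(f)=\max f$.
\item $f[\pi]\in S_\pi$ for every history $\pi\notin W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the construction of $\D$.

\emph{Atoms.} Constants have all four properties. For $p_u$, properties (a)--(c) are immediate, as $\mu(p_u)=o$. The vector $p_u[\pi]$ is constant unless $u=v_f$ and $\pi$ ends in $v_f$. In that case Lemma~\ref{lem:S}(e) applies.

\emph{Connectives.} Property (a) is preserved by monotonicity, and (d) by Lemma~\ref{lem:S}(c). For (b) and (c) we may assume $\lor\notin\Phi$. If $\mu(f)\le\mu(g)$, then $\mu(f\land g)=\mu(f)$, and $f\land g$ exceeds this value only where $f$ does. This gives (b). Under (A), either $\mu(f)=0$, or both $f$ and $g$ attain their maxima at every $\top_u$, and then so does $f\land g$. This gives (c).

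A unary connective is a monotone map $h$. So $\mu(h\circ f)=h(\mu(f))$ and $\max(h\circ f)=h(\max f)$, and (b) follows. Under (A), $h$ is constant or $h(0)=0$, and (c) follows.

\emph{Modalities.} If $\Lambda\subseteq\{0\}$, then $\Diamond_\Lambda f$ and $\Box_\Lambda f$ are constant or equal to $f$. So assume that $\Lambda$ has a positive element. Every state has a transition of degree $1$ to $\bot$, so $\Box_\Lambda f$ is the constant $f(\bot)$.

Let $g=\Diamond_\Lambda f$. By (a), $f$ attains its maximum at some $\top_u$. Hence, for all $x$ and $u$,
\[
g(\bot)=f(\bot)\le g(x)\le\max f=g(\top_u).
\]
This proves (a)--(c) for $g$.

For (d), let $\pi\notin W$ end in $v$, and put $F=F(\pi)$ and $c=g(z_{v,F})$. If $c\ge g(y_{v,i})$ for all $i$, we are done by Lemma~\ref{lem:S}(a). Assume otherwise. Then $c<\max f$. The arena has no loops, so $v\notin F$, and $z_{v,F}$ has a transition of degree $1$ to $\top_v$. An element $n\ge2$ of $\Lambda$ would therefore give $c=\max f$. Thus $\Lambda$ is $\{1\}$ or $\{0,1\}$.

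It follows that $c\ge f(\top_u)$ for all $u\notin F$. In particular $c\ge\mu(f)$, and by (a), $c$ bounds $f$ outside the blocks $B_u$ with $u\in F$. For $u\in F$, let $t^u$ be the vector with coordinates $t^u_i=w_i(v,u)\otimes f[\pi u]_i$. Since $\pi u\notin W$, the induction hypothesis and Lemma~\ref{lem:S}(d) give $t^u\in S_\pi$. Moreover,
\begin{equation}\label{eq:step}
t^u_0\le c\quad(u\in F),\qquad g(y_{v,i})\le c\lor\max_{u\in F}t^u_i\quad(i\ge1).
\end{equation}
By our assumption on $c$, the menu $F$ is not empty.

Suppose (A) is the chosen alternative. As $\mu(f)\le c<\max f$, property (c) gives $\mu(f)=0$. By (b), $f$ vanishes outside one block $B_u$. Since $f(\top_u)=\max f>c$, we have $u\in F$. Then $g(y_{v,i})=t^u_i$ for all $i\ge1$, and $g[\pi]\in S_\pi$ by Lemma~\ref{lem:S}(a).

Suppose (B) is the chosen alternative. There is a single $u\in F$ such that $g(y_{v,i})\le c\lor t^u_i$ for all $i\ge1$. If $\lor\in\Phi$, this follows from \eqref{eq:step} because $k=1$. If $\lor\notin\Phi$, it follows because $f\le\mu(f)\le c$ outside one block. The vector $c\lor t^u$ lies in $S_\pi$ by Lemma~\ref{lem:S}(b), and its coordinate $0$ is $c$. Again $g[\pi]\in S_\pi$ by Lemma~\ref{lem:S}(a).\qed
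\end{proof}

Applying (d) to the trivial history gives the converse of Lemma~\ref{lem:Eve}.

\begin{corollary}\label{cor:Adam}
If Adam wins, then $f(z)\ge\min(\theta,f(y_1),\ldots,f(y_k))$ for all $f\in\D$.
\end{corollary}

%=====================================================================
\section{Minimizing fuzzy Kripke models in the non-tame cases}\label{sec:hard}

Fix a non-tame case, a game suitable for $\Phi$, and an integer $\ell\ge2$. We extend $\N$ by a chain of states that is redundant exactly when Adam wins. There are two new actions $\rho,\tau$ and one name $s$. The chain consists of states $x_0,\ldots,x_\ell$ with
\[
\rho(x_j,x_{\min(j+1,\ell)})=1,\qquad \tau(x_j,x_0)=1\qquad(0\le j\le\ell).
\]
All propositions have value $o$ outside $\N$. No transition will leave $\N$. Put $K=|\Delta^\N|+k$.

\subsection{Case $\Box\in\Phi$}

Let $\M_\ell$ consist of $\N$ and the chain, with $s$ naming $x_0$. Every $x_j$ has $\sigma$-degree $\theta$ to each of $\top_{v_0},y_1,\ldots,y_k$. In addition, $\sigma(x_\ell,z)=\theta$.

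Let $\M^\circ$ consist of $\N$ and one state $x$, named $s$. This state has $\rho$- and $\tau$-loops of degree $1$ and the same $\sigma$-transitions as $x_0$.

\begin{lemma}\label{lem:box}
If Adam wins, then $\M_\ell$ and $\M^\circ$ are both locally and globally equivalent. If Eve wins, then every model locally or globally equivalent to $\M_\ell$ has at least $\ell$ states.
\end{lemma}

\begin{proof}
On $\N$ there are only $\sigma$-transitions. So $\dia\alpha$ and $[\alpha]$ act there as $\Diamond_\Lambda$ and $\Box_\Lambda$, where $\Lambda$ consists of those $n$ for which $\sigma^n$ is a word of $\alpha$. Thus every formula has the same restriction to $\N$ in both models, and this restriction lies in $\D$.

Suppose Adam wins. It suffices to show, by induction, that every formula has the same value at all $x_j$ as at $x$. By \eqref{eq:words}, only the steps for $\dia\sigma$ and $[\sigma]$ need an argument. By Lemma~\ref{lem:inv}(a), $\dia\sigma\varphi$ has value $\theta\otimes\varphi(\top_{v_0})$ at all these states. The value of $[\sigma]\varphi$ at $x$ and at $x_j$ for $j<\ell$ is $\theta\fto\min_i\varphi(y_i)$. At $x_\ell$ the minimum has one more term, $\theta\fto\varphi(z)$. By Corollary~\ref{cor:Adam}, this term is not smaller.

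Suppose Eve wins. Take $\varphi$ from Lemma~\ref{lem:Eve}, and put $a=(\theta\fto\min_i\varphi(y_i))$. Then $(\theta\fto\varphi(z))<a$. So $\psi=(a\to[\sigma]\varphi)$ has value $1$ at $x_j$ exactly when $j<\ell$. Put $\psi_j=[\tau][\rho]^j\psi$. For $j<\ell$ this is a global assertion of $\M_\ell$, whereas $\psi_\ell(x_0)<1$.

A finite model equivalent to $\M_\ell$ in either sense therefore has a state $u$ with $\psi_\ell(u)<1$ and $\psi_j(u)=1$ for all $j<\ell$. So it has a path
\[
u\xrightarrow{\tau}u_0\xrightarrow{\rho}\cdots\xrightarrow{\rho}u_\ell
\]
whose degree exceeds $\psi(u_\ell)$. If two of the $u_j$ were equal, deleting the cycle between them would not decrease the degree. This would give $\psi_j(u)<1$ for some $j<\ell$. Hence $u_0,\ldots,u_\ell$ are distinct.\qed
\end{proof}

\subsection{Case $\Box\notin\Phi$}

As the case is not tame, equivalence is global and $\lor\notin\Phi$. In particular, $\theta=1$. Now let $\M_\ell$ consist of $\N$, the chain, and new states $r_1,\ldots,r_k$, with $s$ naming $\bot$. Add the following transitions, all of degree $1$:
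\begin{itemize}
\item $\rho$- and $\tau$-transitions from every state of $\N$ to every state of $\N$;
\item $\rho$- and $\tau$-loops at each $r_i$, and a $\sigma$-transition from $r_i$ to $y_i$;
\item $\sigma$-transitions from each $x_j$ to $z$ and to every $\top_u$, except from $x_\ell$ to $\top_{v_0}$.
\end{itemize}
Let $\M^\circ$ be $\M_\ell$ with the chain removed.

\begin{lemma}\label{lem:diamond}
If Adam wins, then $\M_\ell$ and $\M^\circ$ are globally equivalent. If Eve wins, then every model globally equivalent to $\M_\ell$ has at least $\ell$ states.
\end{lemma}

\begin{proof}
Let $\hat\varphi$ be the maximum of $\varphi$ over $\N$. We first check by induction that the restriction of every formula to $\N$ lies in $\D$. If it does for $\varphi$, then $\hat\varphi$ is attained at some $\top_u$. If some word of $\alpha$ contains $\rho$ or $\tau$, this word labels a path of degree $1$ from any state of $\N$ to $\top_u$. So $\dia\alpha\varphi$ is the constant $\hat\varphi$ on $\N$. Otherwise $\dia\alpha$ acts on $\N$ as some $\Diamond_\Lambda$.

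A second induction gives
\begin{equation}\label{eq:rtop}
\varphi(r_i)\le\varphi(\top_u)\qquad\text{for all }i\text{ and }u.
\end{equation}
Indeed, for each action $\gamma$, the value of $\dia\gamma\varphi$ at $\top_u$ is $\hat\varphi$, and $\varphi\le\hat\varphi$ at the successors of $r_i$.

Suppose Adam wins. No transition enters the chain from outside, so formulas have the same values on the states of $\M^\circ$ in both models. It thus suffices to prove
\begin{equation}\label{eq:chain}
\varphi(x_j)\ge\min_i\varphi(r_i)\qquad\text{for all }j.
\end{equation}
This holds for atoms and is preserved by $\land$ and the unary connectives. Assume it for $\varphi$, and consider $\dia\alpha\varphi$. There are three possibilities.
\begin{itemize}
\item In some word of $\alpha$, the first $\sigma$ is followed by another letter. Then the value at $x_j$ is at least $\hat\varphi$, by a path through $\top_{v_f}$. By \eqref{eq:rtop}, the value at $r_i$ is at most $\hat\varphi$.
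\item The letter $\sigma$ occurs in words of $\alpha$, but only in the last position. Then the value at $x_j$ is at least $\varphi(z)\lor\varphi(\top_{v_f})$, and the value at $r_i$ is at most $\varphi(y_i)\lor\varphi(r_i)$. By Corollary~\ref{cor:Adam}, some $i$ has $\varphi(y_i)\le\varphi(z)$. Apply \eqref{eq:rtop} to this $i$.
\item No word of $\alpha$ contains $\sigma$. Then the value at $r_i$ is $\varphi(r_i)$, and the value at $x_j$ is at least $\varphi(x_{j'})$ for some $j'$.
\end{itemize}
In each possibility, \eqref{eq:chain} holds for $\dia\alpha\varphi$.

Suppose Eve wins. Take $\varphi$ from Lemma~\ref{lem:Eve}, and put $a=\min_i\varphi(y_i)$ and $\psi=\dia\sigma(p_{v_0}\land(a\to\varphi))$. The formula under the diamond has value $1$ at each $y_i$ and at $\top_{v_0}$. Its value is less than $1$ at $z$ and at the other $\top_u$. So $\psi$ has value $1$ at each $r_i$, each $\top_u$ and each $x_j$ with $j<\ell$, but not at $x_\ell$. Consequently, $\psi_j=\dia\tau\dia\rho^j\psi$ is a global assertion of $\M_\ell$ iff $j<\ell$.

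Assume that a globally equivalent model has fewer than $\ell$ states. Since $\psi_{\ell-1}$ is a global assertion, every state $u$ starts a path
\[
u\xrightarrow{\tau}u_0\xrightarrow{\rho}\cdots\xrightarrow{\rho}u_{\ell-1}
\]
of degree $1$ with $\psi(u_{\ell-1})=1$. This path contains a $\rho$-cycle, whose length divides $\ell!$. Repeating the cycle gives $\psi_{\ell-1+\ell!}(u)=1$. As $u$ is arbitrary, $\psi_{\ell-1+\ell!}$ is a global assertion, a contradiction.\qed
\end{proof}

\subsection{Undecidability and hardness}

For a fixed case and a fixed $0<\varepsilon\le1$, consider three problems about finite models.
\begin{itemize}
\item \textsc{Equivalence}: are two given models equivalent?
\item \textsc{Size}: given a model and an integer $K$, is there an equivalent model with at most $K$ states?
\item \textsc{Approximation}: given an $n$-state model, output an equivalent model with at most $n^{1-\varepsilon}$ times as many states as a minimal reduction.
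\end{itemize}
For $\varepsilon=1$, the last problem is exact minimization.

\begin{corollary}\label{cor:red}
In every non-tame case, deciding whether Adam wins a suitable game reduces in polynomial time to each of the three problems.
\end{corollary}

\begin{proof}
Choose $\ell$ polynomial in $K$ with $K(K+\ell+1)^{1-\varepsilon}<\ell$. The model $\M_\ell$ has at most $K+\ell+1$ states, and $\M^\circ$ has at most $K<\ell$ states. By Lemmas~\ref{lem:box} and~\ref{lem:diamond}, each of the following holds iff Adam wins: $\M_\ell$ is equivalent to $\M^\circ$; $\M_\ell$ has an equivalent model with at most $K$ states; a solution of \textsc{Approximation} for $\M_\ell$ has fewer than $\ell$ states.\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:undec}
Consider the product structure. Suppose $\lor\notin\Phi$, and suppose that $\Box\in\Phi$ or equivalence is global. Then \textsc{Equivalence} and \textsc{Size} are undecidable, and no algorithm solves \textsc{Approximation}. In particular, minimal reductions are not computable. This holds already for a fixed signature and a fixed number of states, with all non-zero degrees being powers of $1/2$, and even if the greatest $\Phi$-simulation is supplied.
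\end{theorem}

\begin{proof}
Fix a two-counter machine for which halting from the counter values $(c,0)$, given $c$, is undecidable~\cite{Minsky67}. We use the standard translation into a game with two integer counters (cf.~\cite{Reichert16,NPR16}). The counters start at $(0,0)$, and the first edge adds $(c,0)$. An increment instruction becomes an edge. Consider an instruction that tests counter $i$ and decrements it if it is positive. Here Eve claims ``zero'' or ``positive''. Adam either accepts, and the corresponding branch is executed, or challenges.
\begin{itemize}
\item After a challenge to ``zero'', Eve may decrement the other counter any number of times and then move to $v_f$.
\item After a challenge to ``positive'', counter $i$ is decremented once. Eve may then decrement either counter any number of times and move to $v_f$.
\end{itemize}
At the halting instruction, Eve may likewise decrement either counter any number of times and move to $v_f$. We subdivide edges to remove loops and parallel edges.

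If the machine halts, Eve reaches $v_f$ with counter values $(0,0)$ by making only true claims. If it does not halt, Adam prevents this by accepting true claims and challenging the first false one.

Now put $k=3$, $\theta=1$ and $b=1/2$. For an edge $e$ that adds $(d_1,d_2)$, let $d_3=-d_1-d_2$ and $d=\max_i|d_i|$, and put
\[
w_0(e)=2^{-d},\qquad w_i(e)=2^{d_i-d}\quad(i=1,2,3).
\]
If a history $\pi$ leads to the counter values $(c_1,c_2)$, and $c_3=-c_1-c_2$, then $w_i(\pi)=2^{c_i}w_0(\pi)$. Some $c_i$ is at most $0$, so the game is suitable under (A). Condition \eqref{eq:accept} says that $c_i>-1$ for all $i$. The $c_i$ are integers with sum $0$, so this means $c_1=c_2=0$. Hence Eve wins iff the machine halts, and Corollary~\ref{cor:red} applies.

Only the weights of the first edge depend on $c$. The greatest $\Phi$-simulation gives no extra power, as it is computable by Proposition~\ref{prop:NP}.\qed
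\end{proof}

For the remaining lower bounds we use \emph{countdown games}. Such a game has a finite graph whose edges carry positive integer durations, an initial vertex, and an integer $N\ge1$. Numbers are written in binary. In each round, the first player chooses a duration available at the current vertex, and the second player chooses an outgoing edge with that duration. The first player wins if the total duration becomes exactly $N$. Deciding the winner is EXPTIME-complete~\cite{JLS08}.

\begin{theorem}\label{thm:exp}
In every non-tame case, over the product or {\L}ukasiewicz structure, the problems \textsc{Equivalence}, \textsc{Size} and \textsc{Approximation} are EXPTIME-hard, the signature being part of the input.
\end{theorem}

\begin{proof}
Given a countdown game, delete the edges of duration greater than $N$ and form an arena as follows. The old vertices belong to Eve. From an old vertex $v$ she may move to $v_f$. She may also move, with an available duration $d$, to a vertex $(v,d)$ of Adam, whose successors are the ends of the old edges of duration $d$ from $v$. A new start vertex has one edge, leading to the initial vertex. All edges other than those entering Adam's vertices have duration $0$. The first player wins iff Eve can force a history to $v_f$ of total duration $N$.

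We choose constants $b,b'\in L$ and a number $\lambda(e)\in L$ for each edge such that the product $\lambda(\pi)$ along any history satisfies
\begin{equation}\label{eq:window}
b<\lambda(\pi)<b'\quad\text{iff}\quad\pi\text{ has total duration }N.
\end{equation}
Let $d$ denote the duration of $e$. For the {\L}ukasiewicz structure, put
\[
\eta=2^{-1/(2N+2)},\qquad\lambda(e)=\eta^d,\qquad b=\eta^{N+1},\qquad b'=\eta^{N-1}.
\]
Then \eqref{eq:window} is clear. In the usual presentation, $\eta^j$ is the rational degree $1-j/(2N+2)$. For the product structure, put
\[
h=(N+1)^{-2},\qquad\lambda(e)=1-dh,\qquad b=\frac1{1+(N+1)h},\qquad b'=1-(N-1)h.
\]
A history of total duration $n$ satisfies $1-nh\le\lambda(\pi)\le1/(1+nh)$. So $n<N$ gives $\lambda(\pi)\ge b'$, and $n>N$ gives $\lambda(\pi)\le b$. For $n=N$ we get $b<\lambda(\pi)<b'$ from
\[
(1-Nh)/b=1+h-N(N+1)h^2>1,\qquad (1+Nh)\,b'=1+h-N(N-1)h^2>1.
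\]
For both structures, $\lambda(e)^2$ and $bb'$ lie in $L$, all degrees have polynomial size, and $b\,\lambda(\pi)\ge o$ when $\pi$ has total duration $N$.

Put $w_0(e)=\lambda(e)$ and $w_1(e)=\lambda(e)^2$. If $\lor\in\Phi$, then $\otimes\notin\Phi$, as the case is not tame. We take $k=1$ and $\theta=bb'$. If $\lor\notin\Phi$, we take $k=2$ and $\theta=1$, with $w_2=bb'$ on the first edge and $w_2=1$ on all other edges. Either way, \eqref{eq:accept} becomes
\[
b\,\lambda(\pi)<\min(bb',\lambda(\pi)^2),
\]
which is the left side of \eqref{eq:window}. Thus Eve wins iff the first player wins the countdown game.

We always have $1\in J(\pi)$. If $k=2$, then $2\in J(\pi)$ iff $bb'\le\lambda(\pi)$, and $\lambda$ does not increase along a history. So the game is suitable under (B). Corollary~\ref{cor:red} applies, and EXPTIME is closed under complement.\qed
\end{proof}

For \textsc{Equivalence} over the {\L}ukasiewicz structure, this bound is tight. The two structures therefore behave differently when disjunction is absent.

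\begin{proposition}\label{prop:upper}
Over the {\L}ukasiewicz structure, \textsc{Equivalence} is in EXPTIME in every case. It is thus EXPTIME-complete in every non-tame case.
\end{proposition}

\begin{proof}
We use the usual presentation and work in the disjoint union of the two models, which has $n$ states. Let $D$ be a common denominator of the degrees, and put $L_D=\{0,1/D,\ldots,1\}$. All degrees $\alpha(x,y)$ lie in $L_D$.

For $\xi\in[0,1)$, let $h_\xi(t)=\lfloor Dt+\xi\rfloor/D$. This map commutes with $\land$ and $\lor$, and with $a\otimes\cdot$ and $a\fto\cdot$ for $a\in L_D$. Hence it commutes with all modalities. For an arbitrary $a$, write $Da+\xi=j+\xi'$ with $j$ an integer and $\xi'\in[0,1)$. Then $h_\xi(a\otimes t)=(j/D)\otimes h_{\xi'}(t)$. In the same way, $D(1-a)+\xi=j+\xi'$ gives $h_\xi(a\fto t)=((1-j/D)\fto h_{\xi'}(t))$. By induction, for all $\varphi$ and $\xi$, the map $h_\xi\circ\varphi$ is defined by a formula with constants in $L_D$.

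Local equivalence compares the values of formulas at named states. Global equivalence compares their minima over the two models, because $a\to\varphi$ is a global assertion iff $\min\varphi\ge a$. Any two distinct numbers are separated by some $h_\xi$. So only formulas with constants in $L_D$ matter. They define at most $(D+1)^n$ maps, and programs define at most $(D+1)^{n^2}$ relations. Both sets can be generated by closure in exponential time.\qed
\end{proof}

%=====================================================================
\section{Discussion and conclusions}\label{sec:conc}

We have studied the problem of~\cite{NgMin} on positive assertions for the product and {\L}ukasiewicz structures and all $\Phi\subseteq\{\cup,\circ,*,\lor,\Box,\otimes\}$. In the tame cases, the greatest fuzzy simulation or directed simulation yields a minimal reduction in polynomial time (Theorem~\ref{thm:tame}). Even when this relation is not given, an NP oracle suffices (Proposition~\ref{prop:NP}). All other cases are EXPTIME-hard (Theorem~\ref{thm:exp}). Those among them that lack disjunction are uncomputable over the product structure (Theorem~\ref{thm:undec}).

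For instance, take the product structure and $\Phi=\{\Box\}$. With the constructor $\varphi\to a$, a model can be minimized for local assertions by the algorithm of~\cite{NgMin}. Once this one constructor is removed, no algorithm can do so, and no computable relation between finite models characterizes which states agree on all formulas.

Some upper bounds remain open. We do not know whether minimal reductions are computable over the product structure when $\{\Box,\lor\}\subseteq\Phi$ and $\otimes\notin\Phi$. Nor do we know this for the non-tame cases over the {\L}ukasiewicz structure. Proposition~\ref{prop:upper} does not settle the latter question, since a smallest equivalent model might need degrees outside $L_D$. The G\"odel structure and the extensions with converse, nominals or the universal program are not covered by our results.

\begin{thebibliography}{99}

\bibitem{BG03} D. Bustan, O. Grumberg, Simulation-based minimization, ACM Trans. Comput. Log. 4 (2003) 181--206.

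\bibitem{CS11} M. Cerami, U. Straccia, On the undecidability of fuzzy description logics with GCIs with {\L}ukasiewicz t-norm, arXiv:1107.4212, 2011.

\bibitem{CW26} E. Costa Martins, T.A.C. Willemse, Minimal and canonical quotients for simulation equivalences, arXiv:2606.21450, 2026.

\bibitem{FJLPW19} M. Funk, J.C. Jung, C. Lutz, H. Pulcini, F. Wolter, Learning description logic concepts: when can positive and negative examples be separated?, in: Proceedings of IJCAI 2019.

\bibitem{JS08} P. Jan\v{c}ar, J. Srba, Undecidability of bisimilarity by Defender's forcing, J. ACM 55(1) (2008).

\bibitem{JLS08} M. Jurdzi\'nski, F. Laroussinie, J. Sproston, Model checking probabilistic timed automata with one or two clocks, Log. Methods Comput. Sci. 4(3) (2008).

\bibitem{Krob94} D. Krob, The equality problem for rational series with multiplicities in the tropical semiring is undecidable, Int. J. Algebra Comput. 4 (1994) 405--425.

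\bibitem{KR97} N. Kurtonina, M. de Rijke, Simulating without negation, J. Log. Comput. 7 (1997) 501--522.

\bibitem{KR99} N. Kurtonina, M. de Rijke, Expressiveness of concept expressions in first-order description logics, Artif. Intell. 107 (1999) 303--333.

\bibitem{Minsky67} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{NgDir} L.A. Nguyen, Fuzzy directed simulations for fuzzy modal logics over residuated lattices, arXiv:2607.16346, 2026.

\bibitem{NgMin} L.A. Nguyen, Minimizing fuzzy Kripke models over residuated lattices, arXiv:2610.13010, 2026.

\bibitem{Ng27} L.A. Nguyen, Approximate minimization of interpretations in fuzzy description logics under the G\"odel semantics, Inf. Sci. 761 (2027) 124171.

\bibitem{NMS23} L.A. Nguyen, I. Mici\'c, S. Stanimirovi\'c, Fuzzy minimax nets, IEEE Trans. Fuzzy Syst. 31 (2023).

\bibitem{NN19} L.A. Nguyen, N.T. Nguyen, Minimizing interpretations in fuzzy description logics under the G\"odel semantics by using fuzzy bisimulations, J. Intell. Fuzzy Syst. 37 (2019) 7669--7678.

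\bibitem{NN22} L.A. Nguyen, N.T. Nguyen, Logical characterizations of fuzzy simulations, Cybern. Syst. 53 (2022).

\bibitem{NPR16} R. Niskanen, I. Potapov, J. Reichert, Undecidability of two-dimensional robot games, in: Proceedings of MFCS 2016; arXiv:1604.08779.

\bibitem{Reichert16} J. Reichert, On the complexity of counter reachability games, Fundam. Informaticae 143 (2016); arXiv:1307.5004.

\bibitem{ZP96} U. Zwick, M. Paterson, The complexity of mean payoff games on graphs, Theor. Comput. Sci. 158 (1996) 343--359.

\end{thebibliography}

\end{document}
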